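# On the Cost of Finding D-Separation: Sharp Thresholds with Limited Conditioning Sets and Noisy Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigenbaum et al. proved that d-separation is rare in a random DAG with $n$ nodes and fixed edge probability $p$, and deduced that the PC Algorithm is either imprecise or exponentially slow. We determine how much of this conclusion holds for every algorithm. Suppose that conditioning sets have at most $\beta n$ nodes, where $0<\beta<1$, and that each query is answered wrongly with a fixed probability $0<\varepsilon<1/2$, independently and persistently. We prove a sharp threshold at $n^{(1+o(1))\log_\lambda\ln n}$ queries, where $\lambda>1$ solves $\lambda=(1+\lambda)^{1-p}$. For $p=1/2$, $\lambda$ is the golden ratio. Below the threshold, no algorithm can distinguish the graph from a complete DAG. Above it, the optimal precision jumps to $\beta^2$, and it stays there until the number of queries becomes exponential. We also compute the optimal precision at every exponential budget, with or without errors.

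## 1 Introduction

A constraint-based method learns a causal DAG by asking whether a set of nodes d-separates two other nodes. Feigenbaum et al. [1] studied this search on a random DAG with $n$ nodes and edge probability $p$, and showed that a randomly chosen conditioning set is exponentially unlikely to work. They deduced that methods which delete an edge only after finding a separating set need conditioning sets of linear size. They also showed that for the PC Algorithm [2], no cap on the size of conditioning sets gives both high precision and polynomial running time. Their paper closes by calling for a more sophisticated search.

In this paper we determine what the best possible search achieves. We allow any adaptive, randomized algorithm, drawing any inference from the answers it receives. We keep two features of statistical testing. First, conditioning sets have at most $K$ nodes. Second, each query is answered wrongly with probability $\varepsilon$, and repeating a query repeats its answer.

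We begin with three results on the d-separations of a typical graph. First, the number of them with a conditioning set of size at most $k$ is $\lambda^{k+O(k^{2/3})}$, however large $n$ is. Second, a query with a larger conditioning set is very unlikely to succeed by chance. Third, almost all edges into the late nodes have no effect on a query unless its conditioning set contains almost all parents of one of those nodes.

We then apply these results to algorithms. For $K=\lfloor\beta n\rfloor$ with $0<\beta<1$, we show:

1. **Any constant error rate defeats every polynomial algorithm.** With $n^{(1-\delta)\log_\lambda\ln n}$ queries, the answers cannot be distinguished from pure noise.
2. **This exponent is exact.** With $n^{(1+\delta)\log_\lambda\ln n}$ queries, an explicit algorithm attains precision $\beta^2$.
3. **The choice between low precision and exponential time is forced on every algorithm**, even if the oracle is exact and the causal order is given. With $e^{\gamma n}$ queries, the optimal precision is $\tau(\gamma)^2$ for an explicit function $\tau$ with $\tau(0)=\beta$.

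| Number of queries | $\varepsilon=0$ | $0<\varepsilon<1/2$ |
|---|---|---|
| from $n^{\omega(1)}$ to $n^{(1-\delta)\log_\lambda\ln n}$ | $\beta^2$ | $0$ |
| from $n^{(1+\delta)\log_\lambda\ln n}$ to $e^{o(n)}$ | $\beta^2$ | $\beta^2$ |
| $e^{(\gamma+o(1))n}$, $\gamma>0$ | $\tau(\gamma)^2$ | $\tau(\gamma)^2$ |

*Table 1: The limit of the optimal precision, net of wrongly deleted edges (Corollary 1).*

Some cap is necessary for these lower bounds: without one, $O(n^5)$ noisy queries recover almost the whole skeleton.

Section 1.1 reviews earlier work, and Section 2 defines the model. Section 3 proves the three results on d-separation. Section 4 states their consequences for algorithms, and Section 5 concludes. **The proofs for Section 4 are in the appendix.**

### 1.1 Related Work

The closest work is [1]. Its general precision bound (Corollary 4 there) concerns caps below $p^2n/2$ and methods that must exhibit a separating set. Its exponential lower bounds concern two specific algorithms. Its proofs use paths of length two, and our Lemma 3 develops that idea inside the moral graph.

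For an exact oracle and unrestricted conditioning sets, Shiragur, Zhang and Uhler [3] learn a coarsening of any DAG with $O(n^5)$ queries by growing an ancestral set. Franquesa Monés, Zhang and Uhler [4] learn the essential graph with $n^{O(s)}$ queries, where $s$ is the size of its largest undirected clique, and prove a $2^{\Omega(s)}$ lower bound. Mokhtarian et al. [5] remove nodes recursively using Markov boundaries, and also give a worst-case lower bound. We borrow the growth strategy from [3, 4] and the removal strategy from [5]. Kocaoglu [6] characterizes what the d-separations with bounded conditioning sets determine when all of them are known.

Harviainen, Parviainen and Sharma [7] study a bounded number of adversarial errors. They show that one error can force all possible queries, using two graphs that differ in a single d-separation. Faller and Janzing [8] study error correction through redundant tests. Our lower bounds concern typical graphs and approximate recovery. We know of no published average-case bound for arbitrary algorithms under either of our two restrictions.

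Independent persistent errors are a standard model elsewhere, for example in noisy sorting [9]. The second-moment step in the proof of Theorem 5 is the usual one for planted problems [10].

## 2 Setup and Definitions

Fix $0<p<1$ and let $q=1-p$. Write $[m]=\{1,\dots,m\}$. As in [1], $G=(V,E)$ has node set $V=[n]$ and contains each edge $i\to j$, $i<j$, independently with probability $p$. Let $\lambda$ be the solution of
$$\lambda=(1+\lambda)^q,\qquad \lambda>1 .$$
It exists and is unique because $\ln\lambda-q\ln(1+\lambda)$ is increasing, negative at $1$ and unbounded. Implicit constants depend only on parameters declared fixed. "With high probability" means with probability tending to $1$ as $n\to\infty$.

We write $\mathrm{Pa}(w)$ for the parents of $w$, and call $\mathrm{Fa}(w)=\mathrm{Pa}(w)\cup\{w\}$ its *family*. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$.

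**Definition 1 (Queries).** A *query* is $T=(\{x,y\},Z)$, where $x\ne y$ and $Z\subseteq V-\{x,y\}$. Its *order* is $|Z|$, and its *top* is $\max(Z\cup\{x,y\})$. It is a *separation* if $Z$ d-separates $x$ and $y$.

**Definition 2 (Oracle).** An algorithm knows $n$, $p$ and $\varepsilon\in[0,1/2)$. It refers to nodes by names, assigned by a uniformly random bijection $\pi$. It may ask queries of order at most $K$, the *cap*. The answer to a named query $T$ is
$$\mathbf 1[T\text{ is a separation}]\oplus\xi_T .$$
The bits $\xi_T$ are i.i.d. Bernoulli$(\varepsilon)$ and are drawn once. The graph, the names, these bits and the algorithm's coins are mutually independent.

For a query $T$, let $W=Z\cup\{x,y\}$. Let $\Gamma_G(T)$ be the undirected graph on $\mathrm{An}(W)-Z$ in which two nodes are adjacent if both lie in $\mathrm{Fa}(w)$ for some $w\in\mathrm{An}(W)$. We use the moralization criterion of Lauritzen et al. [11].

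**Theorem 1.** *$T$ is a separation iff $x$ and $y$ lie in different components of $\Gamma_G(T)$.*

**Lemma 1.**

(a) *Whether a query with top $m$ is a separation depends only on the subgraph induced on $[m]$.*

(b) *Adding edges to a DAG creates no new separations.*

(c) *If $S$ is ancestral, $y\notin S$, $\mathrm{Pa}(y)\subseteq Z\subseteq S$ and $x\in S-Z$, then $(\{x,y\},Z)$ is a separation.*

*Proof.* In (a), $\mathrm{An}(W)\subseteq[m]$. In (b), $\Gamma_G(T)$ can only grow. In (c), $\mathrm{An}(W)\subseteq S\cup\{y\}$ contains no child of $y$, so $y$ is isolated in $\Gamma_G(T)$. ∎

## 3 Bounds on the Number of D-Separations

The idea behind all three results is the same. If a query has top $m$, then all nodes well before $m$ are joined to each other in the moral graph. A separation must cut one endpoint off from those nodes. That endpoint is therefore close to $m$, and nearly all of its roughly $pm$ parents are in the conditioning set.

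### 3.1 Preliminaries

**Definition 3.** Let $F_m=\{i\in V: i\le m-m^{2/3}\}$. A node $m$ is *regular* if:

- (R1) every two nodes of $F_m$ have a common child that is a parent of $m$;
- (R2) $\big||\mathrm{Pa}(m)|-pm\big|\le m^{2/3}$.

Let $\mathcal R_k$ be the event that every node $m\ge\sqrt k$ is regular.

The sets $F_m$ increase with $m$. If $|F_m|\ge2$, then (R1) implies $F_m\subseteq\mathrm{An}(m)$.

**Lemma 2.** *$\mathbb P(\mathcal R_k)\to1$ as $k\to\infty$, uniformly in $n$.*

*Proof.* Fix two nodes $u,u'\in F_m$. At least $m^{2/3}-1$ nodes $w$ lie strictly between $m-m^{2/3}$ and $m$. Independently for each of them, the edges $u\to w$, $u'\to w$ and $w\to m$ are all present with probability $p^3$. So (R1) fails with probability at most $m^2(1-p^3)^{m^{2/3}-1}$. By Hoeffding's inequality, (R2) fails with probability at most $2\exp(-2(m^{2/3}-1)^2/m)$. Both bounds are summable in $m$. ∎

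From now on, $k$ exceeds a sufficiently large constant depending on $p$.

**Lemma 3.** *Let $T=(\{x,y\},Z)$ be a separation whose top $m$ satisfies (R1).*

(a) *The component of $\Gamma_G(T)$ containing one of the endpoints, say $y$, is disjoint from $F_m$. In particular, $y>m-m^{2/3}$ and $\mathrm{Pa}(y)\cap F_m\subseteq Z$.*

(b) *If $\mathcal R_k$ holds and $m\ge2\sqrt k$, then $|\mathrm{Pa}(y)\cap F_m|\ge pm-3m^{2/3}\ge pm/2$.*

*Consequently, on $\mathcal R_k$ and for every $s\ge k$, all separations of order at most $s$ have top at most $2s/p$.*

*Proof.* By (R1), any two nodes of $F_m-Z$ are adjacent in $\Gamma_G(T)$. So at most one component meets $F_m$, while $x$ and $y$ lie in different components. Every parent of $y$ outside $Z$ is in the component of $y$. This proves (a).

In (b), $y\ge m/2\ge\sqrt k$, so $y$ is regular and $|\mathrm{Pa}(y)|\ge py-y^{2/3}\ge pm-2m^{2/3}$. At most $m^{2/3}$ of these parents are outside $F_m$.

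For the last claim, either $m<2\sqrt k\le 2s/p$, or $pm/2\le|Z|\le s$. ∎

### 3.2 Bounds

Let $N_s$ be the number of separations of order at most $s$. There are $\Theta(n^{s+2})$ such queries for fixed $s$, yet our first bound does not involve $n$.

**Theorem 2.** *There is a constant $C=C(p)$ such that on $\mathcal R_k$,*
$$N_s\le\lambda^{s+Cs^{2/3}}\quad\text{for all }s\ge k,\qquad N_s\ge\lambda^{s-Cs^{2/3}}\quad\text{for all }k\le s\le pn .$$

*Proof.* At most $4k\cdot2^{2\sqrt k}$ queries have top below $2\sqrt k$. Now fix a top $m\in[2\sqrt k,2s/p]$. Choose the endpoints, with $y$ as in Lemma 3, in at most $m^2$ ways. Put $P=\mathrm{Pa}(y)\cap F_m$. Since $P\subseteq Z\subseteq[m]$ and $|Z|\le s$, the number of choices of $Z$ is at most
$$\sum_{P\subseteq Z\subseteq[m]}\lambda^{s-|Z|}=\lambda^{s-m}(1+\lambda)^{m-|P|}\le\lambda^{s-m}(1+\lambda)^{qm+3m^{2/3}}=\lambda^s(1+\lambda)^{3m^{2/3}} .$$
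Summing over $m$ proves the upper bound.

For the lower bound, let $\theta=1/(1+\lambda)$ and $\alpha=p+q\theta\in(p,1)$. Define
$$j=\max\{i\in\mathbb N:\alpha i+i^{2/3}\le s\},\quad b=\lfloor qj-j^{2/3}\rfloor-2,\quad a=\lfloor\theta b\rfloor,\quad M=\binom ba. \tag{1}$$
Then $j=s/\alpha-O(s^{2/3})$ and $\sqrt k\le j\le n$. By (R2), at least $b+1$ nodes of $[j-1]$ are not parents of $j$. Let $x$ be any one of them, and let $B$ consist of $b$ others. By Lemma 1(c), $(\{x,j\},\mathrm{Pa}(j)\cup D)$ is a separation for each $D\subseteq B$ of size $a$. Its order is at most $pj+j^{2/3}+\theta qj\le s$. Hence $N_s\ge M$.

Let $H$ be the binary entropy function in nats. By the definition of $\lambda$,
$$qH(\theta)=q\ln(1+\lambda)-q(1-\theta)\ln\lambda=\alpha\ln\lambda .$$
Stirling's formula now gives
$$\ln M=qjH(\theta)+O(s^{2/3})=s\ln\lambda+O(s^{2/3}). \tag{2}$$
∎

Our second bound concerns a random query of fixed order, the scenario of [1, Theorem 4]. Here the endpoints are random too, and the graph is fixed.

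**Theorem 3.** *Let $k\to\infty$ with $k=O(\ln\ln n)$. For large $n$, every graph in $\mathcal R_k$ has the following property. For each $s$ with $k<s\le n-\ln^2n$, the fraction $f_s$ of queries of order $s$ that are separations is at most $n^{-k}$.*

*Proof.* For $k<s\le\sqrt n$, Theorem 2 gives
$$f_s\le\lambda^{2s}\Big/\binom{n-2}s\le\Big(\frac{\lambda^2s}{n-2}\Big)^s .$$
The right side decreases in $s$ on this range. At $s=k+1$ it equals $n^{-k-1}e^{O(k\ln k)}\le n^{-k}$.

Now let $s>\sqrt n$. The top of the query is at least $s$. By Lemma 3, the conditioning set of a separation contains one of at most $n^2$ sets $\mathrm{Pa}(y)\cap F_m$, each of size at least $ps/2$. The conditioning set of a random query is a uniform $s$-subset of $V$, so $f_s\le n^2(s/n)^{ps/2}$. The function $s\ln(n/s)$ is concave, and it is at least $\frac12\ln^2n$ at both $\sqrt n$ and $n-\ln^2n$. Hence $f_s\le n^2e^{-(p/4)\ln^2n}\le n^{-k}$. ∎

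Our third result limits what can be inferred indirectly, without separating the pair in question. Fix $0<t<1$. Call a pair $(u,w)$ *hidden* if $w\ge tn$ and $u\le w-n^{2/3}$. Let $G'$ be $G$ with every hidden pair made an edge. For $w\ge tn$, let
$$P_w=\{u\in\mathrm{Pa}_G(w):u\le w-n^{2/3}\}.$$

**Theorem 4.** *Suppose every node $m\ge tn$ satisfies (R1) in $G$. If $Z$ contains none of the sets $P_w$, then $T=(\{x,y\},Z)$ is a separation in $G$ iff it is a separation in $G'$.*

*Proof.* One direction is Lemma 1(b). For the other, let $T$ be a separation in $G$ with top $m$. If $m<tn$, apply Lemma 1(a). Otherwise, let $Y$ be the component given by Lemma 3(a). It contains exactly one endpoint and lies in the interval $[m]-F_m$. No pair inside this interval is hidden, so $G$ and $G'$ agree on it.

It suffices to show that no edge of $\Gamma_{G'}(T)$ leaves $Y$. Suppose $u\in Y$ and $u'\notin Z$ both lie in $\mathrm{Fa}_{G'}(w)$, where $w\in\mathrm{An}_{G'}(W)$. Then $u\le w\le m$, so $u$, $w$ and any directed path from $w$ to $W$ lie in the interval. Hence $w\in\mathrm{An}_G(W)$ and $u\in\mathrm{Fa}_G(w)$. It follows that $\mathrm{Fa}_G(w)-Z\subseteq Y$.

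If $w\ge tn$, then $P_w\subseteq F_m$, so $P_w-Z\subseteq Y\cap F_m=\emptyset$, contrary to the hypothesis. Thus $w<tn$. The family of $w$ is then the same in both graphs, and $u'\in Y$. ∎

## 4 Analysis of Constraint-Based Methods

We first extend the notion of precision to arbitrary algorithms and describe our algorithm. We then state two lower bounds, and show that the algorithm matches both.

### 4.1 Precision and the Algorithm Considered

An algorithm outputs a set $E_{pred}$ of unordered pairs, its estimate of the skeleton. In [1], the precision on a pair $e$ is $\mathbb P(e\notin E_{pred}\mid e\notin E)$. An arbitrary algorithm could maximize this by deleting every pair, so we subtract the rate of wrong deletions.

**Definition 4.** The *net precision* of an algorithm is the average, over all $\binom n2$ pairs $e$, of
$$\mathbb P(e\notin E_{pred}\mid e\notin E)-\mathbb P(e\notin E_{pred}\mid e\in E).$$

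For the methods of [1], the second term is zero.

**Definition 5.** An algorithm is *blind* to a deterministic set $\mathcal H$ of pairs if, with high probability, its output equals a random set that is independent of the edge indicators of the pairs in $\mathcal H$.

If an algorithm is blind to $\mathcal H$, each pair in $\mathcal H$ contributes $o(1)$ to Definition 4, uniformly, because $p$ and $q$ are fixed. Its net precision is therefore at most
$$1-|\mathcal H|\Big/\binom n2+o(1). \tag{3}$$

Our algorithm has integer parameters $k$ and $r$, and a constant parameter $c>0$. Define $j,b,a,M$ by (1) with $s=k$. For a sufficiently large constant $C_0$, put
$$s_0=\lceil C_0\ln n\rceil,\quad J=\lfloor2s_0/p\rfloor,\quad\sigma=c^2/2,\quad d=\lceil pr+4r^{2/3}\rceil,\quad L=\Big\lceil n\tbinom rd\big/\tbinom Kd\Big\rceil .$$
Since repeating a query is useless, the algorithm votes over two kinds of groups of distinct queries.

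- A *block* $(x,y,P,B)$ has $\{x\},\{y\},P,B$ pairwise disjoint and $|B|=b$. It consists of the $M$ queries $(\{x,y\},P\cup D)$ with $D\subseteq B$ and $|D|=a$. Its order is $|P|+a$. It *passes* if more than half of the answers are $1$.
- A *trial* $(x,y,X)$, with $x,y\notin X$, consists of the queries $(\{x,y\},X-\{u,u'\})$ for all pairs $\{u,u'\}\subseteq X$. It *passes* if the fraction of answers equal to $1$ exceeds $\varepsilon+(1-2\varepsilon)\sigma/2$.

**Algorithm 1: SeedAndGrow**

1. Let $E_{pred}$ contain all pairs. If $|R|>J$ at any time below, stop and return $E_{pred}$.
2. Let $R$ be the union of $\{x,y\}\cup P$ over all passing blocks of order at most $k$.
3. Repeat $s_0$ times: add to $R$ every $y$ for which some block $(x,y,P,B)$ of order at most $s_0$, with $\{x\}\cup P\cup B\subseteq R$, passes.
4. Starting from each $S\subseteq R$ of size $s_0$, repeat the following until $|S|=r$.
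   - For each $y\notin S$ and $x\in S$, run the trial $(x,y,S-\{x\})$ if $|S|-1\le K$. Otherwise, run the trials $(x,y,X)$ for $L$ independent uniform $K$-subsets $X$ of $S-\{x\}$.
   - Let $A(y)$ be the set of $x$ for which one of these trials passes.
   - Choose $y$ with $|A(y)|$ largest. Delete $\{x,y\}$ from $E_{pred}$ for all $x\in A(y)$, and add $y$ to $S$.
5. Return $E_{pred}$.

### 4.2 Performance

We allow $\varepsilon$ to depend on $n$, and set
$$h=\frac{\ln n}{\ln(1/\varepsilon)},$$
with $h=0$ if $\varepsilon=0$. Informally, about $h$ true separations are needed to make a node stand out among $n$ candidates. By Theorem 2, there are that many only from order about $\log_\lambda h$ onward. By Theorem 3, finding a separation of that order by chance costs about $n^{\log_\lambda h}$ queries. The next theorem shows that adaptivity offers no shortcut.

**Theorem 5.** *Fix $0<\delta<1$. Suppose $h\to\infty$ and $K\le n-\ln^2n$. Consider any algorithm making at most $n^{(1-\delta)\log_\lambda h}$ queries.*

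(i) *It is blind to all pairs except those among the first $O(\ln h)$ nodes.*

(ii) *Its sequence of queries and answers is within total variation distance $o(1)$ of the sequence it would see on the complete DAG.*

In particular, polynomially many queries are useless whenever $\varepsilon=n^{-o(1)}$.

We turn to larger budgets. Fix $0<\beta<1$, and define
$$I(t)=tH(p)-\beta H(pt/\beta)\qquad(\beta\le t\le\beta/p).$$
This function is continuous and convex, with $I(\beta)=0$ and $I'(\beta)=\ln(1/q)>0$. It is therefore strictly increasing. For $\gamma\ge0$, let
$$\tau(\gamma)=\max\{t:\ \beta\le t\le\min(1,\beta/p),\ I(t)\le\gamma\}.$$

**Theorem 6.** *Let $K=\lfloor\beta n\rfloor$ and fix $\gamma\ge0$. Every algorithm making at most $e^{(\gamma+o(1))n}$ queries has net precision at most $\tau(\gamma)^2+o(1)$. This holds even if $\varepsilon=0$ and the algorithm is told $\pi$.*

The next theorem matches both lower bounds.

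**Theorem 7.** *Fix $\delta,c>0$ and $0<\varepsilon_0<1/2$. Suppose that*

- *$\varepsilon\le\varepsilon_0$;*
- *$k\to\infty$, $k=O(\ln\ln n)$ and $\lambda^k\ge h^{1+\delta}$;*
- *$\ln^2n\le K\le r\le n$ and $pr\le(1-2c)K$.*

*Then SeedAndGrow respects the cap and makes at most $n^{k+2}+n^{O(1)}\binom rd/\binom Kd$ queries. With high probability, it deletes no edge of $G$, and it deletes every nonadjacent pair in $F_r$ except possibly pairs inside $[s_0]$.*

Take $r=K$, and suppose $h\to\infty$ and $\varepsilon\le\varepsilon_0$. Theorems 5 and 7 then locate the threshold at $n^{(1+o(1))\log_\lambda h}$ queries for every cap between $\ln^2n$ and $n-\ln^2n$. For a linear cap and a fixed error rate, we obtain Table 1.

**Corollary 1.** *Fix $0<\beta<1$, $0\le\varepsilon<1/2$ and $0<\delta<1$. Let $\Pi$ be the optimal net precision with cap $\lfloor\beta n\rfloor$ and at most $Q$ queries.*

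(i) *If $\varepsilon>0$ and $Q\le n^{(1-\delta)\log_\lambda\ln n}$, then $\Pi\to0$.*

(ii) *If $Q\ge n^{(1+\delta)\log_\lambda\ln n}$ and $(\ln Q)/n\to\gamma<\infty$, then $\Pi\to\tau(\gamma)^2$. For $\varepsilon=0$, the lower bound on $Q$ can be replaced by $\ln Q/\ln n\to\infty$.*

For example, let $p=1/2$ and $\beta=3/4$. With high probability, every nonadjacent pair has a separating set well within the cap. Yet no subexponential algorithm has limiting net precision above $9/16$. Net precision tending to $1$ costs $e^{(I(1)+o(1))n}$ queries, where $I(1)\approx0.216$.

Finally, the hypothesis on the cap in Theorem 5 cannot be dropped.

**Proposition 1.** *Fix $\varepsilon<1/2$ and let $K=n-2$. With high probability, $O(n^5)$ queries suffice to delete all but $O(\ln^2n)$ nonadjacent pairs while deleting no edge.*

## 5 Conclusion

We have found how far the negative conclusions of [1] extend to arbitrary algorithms. Under any cap $\beta n$ with $\beta<1$, precision above $\beta^2$ requires exponentially many queries, at a rate that we determined exactly. If tests also err at a constant rate, then any positive precision requires $n^{(1+o(1))\log_\lambda\ln n}$ queries, where $\lambda$ is the growth rate of the number of low-order d-separations.

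Our model treats errors as independent, whereas tests computed from one sample are correlated. We have not addressed such correlations, densities tending to zero, or caps strictly between $n-\ln^2n$ and $n-2$.

## References

[1] I. Feigenbaum, H. Wang, S. Heinecke, J. C. Niebles, W. Yao, C. Xiong and D. Arpit. On the unlikelihood of d-separation. arXiv:2303.05628, 2023.

[2] P. Spirtes and C. Glymour. An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review*, 9(1):62–72, 1991.

[3] K. Shiragur, J. Zhang and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024. arXiv:2406.01823.

[4] M. Franquesa Monés, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[5] E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

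[6] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028, 2023.

[7] J. Harviainen, P. Parviainen and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

[8] P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. Preprint, 2025.

[9] M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[10] E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 42(3):940–969, 2014.

[11] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

## Appendix A: Proofs

### Proof of Theorem 5

Let $Q$ be the query budget, and put
$$k=\lfloor(1-\delta/2)\log_\lambda h\rfloor,\qquad m_1=\lfloor2k/p\rfloor .$$
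Then $k\to\infty$, so $\mathcal R_k$ holds with high probability. Also $k=O(\ln\ln n)$, because $h\le\log_2n$.

Let $\mathcal S$ be the set of separations with order at most $k$ and top at most $m_1$. It depends only on the subgraph induced on $[m_1]$. On $\mathcal R_k$, it contains every separation of order at most $k$ by Lemma 3, and $|\mathcal S|\le h^{1-\delta/4}$ by Theorem 2. Hence, uniformly on $\mathcal R_k$,
$$\varepsilon^{-|\mathcal S|}=n^{|\mathcal S|/h}=n^{o(1)}. \tag{4}$$

We compare the real oracle with two others that use the same noise bits. Oracle $O_1$ answers $\mathbf 1[T\in\pi(\mathcal S)]\oplus\xi_T$. Oracle $O_0$ answers $\xi_T$, so it is the oracle of the complete DAG.

Fix $G\in\mathcal R_k$. For fixed $\pi$, the table of all answers of $O_1$ has a density $\Lambda_\pi$ with respect to the table of $O_0$. This density depends only on the entries in $\pi(\mathcal S)$. Each such entry contributes a factor of at most $(1-\varepsilon)/\varepsilon$, so $\Lambda_\pi\le\varepsilon^{-|\mathcal S|}$.

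*Part (i).* Let $\mathcal B$ be the event that the algorithm asks a separation of $G$ of order greater than $k$. If $\mathcal B$ does not occur in the run with $O_1$, then that run is identical to the real run.

With $O_0$, the named queries are independent of $\pi$. Each therefore corresponds to a uniformly random query of the same order, and Theorem 3 gives $\mathbb P_{O_0}(\mathcal B\mid G)\le Qn^{-k}$. Changing measure for each $\pi$ and averaging, we get from (4) that
$$\mathbb P_{O_1}(\mathcal B\mid G)\le\varepsilon^{-|\mathcal S|}\,Qn^{-k}=o(1),$$
since $k-(1-\delta)\log_\lambda h\to\infty$.

So the real run equals the run with $O_1$ with high probability. For every $G$, the latter run is a function of the subgraph on $[m_1]$, the names, the noise and the coins. It is therefore independent of all other edge indicators, which proves (i).

*Part (ii).* Given $G\in\mathcal R_k$, the table of $O_1$ has density $\Lambda=\mathbb E_\pi\Lambda_\pi$. Let $\pi'$ be an independent copy of $\pi$.

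If $\pi([m_1])$ and $\pi'([m_1])$ are disjoint, then $\Lambda_\pi$ and $\Lambda_{\pi'}$ depend on disjoint entries, so $\mathbb E_{O_0}[\Lambda_\pi\Lambda_{\pi'}]=1$. The two sets intersect with probability at most $m_1^2/n$. In that case $\mathbb E_{O_0}[\Lambda_\pi\Lambda_{\pi'}]\le\varepsilon^{-|\mathcal S|}$. Therefore
$$\big(\mathbb E_{O_0}|\Lambda-1|\big)^2\le\mathbb E_{O_0}[\Lambda^2]-1\le\varepsilon^{-|\mathcal S|}m_1^2/n=o(1).$$
The entire tables of $O_1$ and $O_0$ are thus within total variation distance $o(1)$. Together with the coupling in part (i), this proves (ii). ∎

### Proof of Theorem 6

We may assume $\tau(\gamma)<1$. Fix $t\in(\tau(\gamma),1)$, and define the hidden pairs, $G'$ and the sets $P_w$ as in Theorem 4. Run the algorithm on $G'$, with the same names, noise and coins as on $G$. The graph $G'$ is determined by the pairs that are not hidden. So this run is independent of the hidden edge indicators of $G$, and hence of the sets $P_w$.

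Let $U=\lfloor tn-n^{2/3}\rfloor$ and $\ell=\lfloor pU-n^{2/3}\rfloor$. Each set $P_w\cap[U]$ contains every node of $[U]$ independently with probability $p$. By Hoeffding's inequality, with high probability all these sets have size at least $\ell$. Conditional on its size, each is a uniform subset of $[U]$. So for any fixed $Z$ with $|Z|\le K$,
$$\mathbb P\big(|P_w\cap[U]|\ge\ell\ \text{ and }\ P_w\subseteq Z\big)\le\binom K\ell\Big/\binom U\ell .$$

If $t>\beta/p$, the right side is zero for large $n$. Otherwise it is $e^{-nI(t)+o(n)}$ by Stirling's formula, and $I(t)>\gamma$. Take a union bound over $w$ and over the queries of the run on $G'$. With high probability, none of these queries conditions on a set containing some $P_w$.

By Lemma 2 and Theorem 4, the runs on $G$ and $G'$ then coincide with high probability. So the algorithm is blind to the hidden pairs, which form a fraction $1-t^2-o(1)$ of all pairs. By (3), its net precision is at most $t^2+o(1)$. Let $t$ decrease to $\tau(\gamma)$. The argument applies to every fixed $\pi$ and every $\varepsilon$. ∎

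### Proof of Theorem 7

All queries have order at most $\max(k,s_0,K)=K$ for large $n$. Step 2 needs at most $n^{k+2}$ distinct queries. Since $4^J=n^{O(1)}$, Step 3 makes $n^{O(1)}$ queries and Step 4 makes $n^{O(1)}L$. This gives the query bound. The hypotheses also imply $c\le q/2$ and, for large $n$, $d\le(1-c)K$.

For correctness, we assume $\mathcal R_k$ and three further events, each of which holds with high probability.

**(E1) Blocks are reliable.** *Consider the blocks that have order at most $k$ or satisfy $\{x\}\cup P\cup B\subseteq[J]$. Each of them passes if all its queries are separations, and fails if none is.*

This is immediate for $\varepsilon=0$. Otherwise, a violation needs at least $M/2$ errors among $M$ distinct queries. This has probability at most $(4\varepsilon(1-\varepsilon))^{M/2}\le\varepsilon^{c_1M}$, for some $c_1=c_1(\varepsilon_0)>0$. By (2) and $h\le\lambda^{k/(1+\delta)}$, we have $M\ge k^2h$ for large $n$. So the probability is at most $n^{-c_1k^2}$. There are at most $n^{O(k)}+n4^J=n^{O(k)}$ such blocks, and $k\to\infty$, so a union bound applies.

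**(E2) Trials are reliable.** *Every trial with $|X|\ge s_0-1$ passes if at least a fraction $\sigma$ of its queries are separations, and fails if at most a fraction $\sigma/4$ are.*

If a fraction $\varphi$ of the queries are separations, the expected fraction of answers equal to $1$ is $\varepsilon+(1-2\varepsilon)\varphi$. A violation needs a deviation of at least $(1-2\varepsilon_0)\sigma/4$. By Hoeffding's inequality, its probability is at most
$$\exp\big(-|X|(|X|-1)(1-2\varepsilon_0)^2\sigma^2/16\big)\le n^{-2|X|},$$
when $C_0$ is large. There are at most $n^{s+2}$ trials with $|X|=s$, so a union bound applies. The event covers all trials at once, so it does not matter that the algorithm chooses them adaptively.

**(E3) Parent sets are typical.** *Let $\eta=pq/4$. For all integers $f\ge s_0/2$ and all distinct nodes $y,w>f$,*
$$|[f]-\mathrm{Pa}(y)|\ge(q-\eta)f,\qquad|[f]-\mathrm{Pa}(y)-\mathrm{Pa}(w)|\le(q^2+\eta)f .$$

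The two counts are binomial with means $qf$ and $q^2f$. The total failure probability is at most $2n^3e^{-\eta^2s_0}$, which is $o(1)$ when $C_0$ is large. Note that $q-\eta>q^2+\eta$.

**Steps 2 and 3 end with $[s_0]\subseteq R\subseteq[J]$.** As long as $R\subseteq[J]$, every block examined is covered by (E1). A passing block then contains a separation of order at most $s_0$. By Lemma 3, its nodes $\{x,y\}\cup P$ lie in $[J]$. By induction, $R\subseteq[J]$ throughout, and the algorithm does not stop early.

For each non-parent $x<j$ of $j$, the proof of Theorem 2 gives a block $(x,j,\mathrm{Pa}(j),B)$ of order at most $k$ that consists of separations. These blocks pass, so $[j]\subseteq R$ after Step 2.

Now suppose $[i-1]\subseteq R$, where $j<i\le s_0$. By (R2), at least $qi-i^{2/3}-1\ge b+1$ nodes of $[i-1]$ are non-parents of $i$. Choosing $x$ and $B$ among them gives a block $(x,i,\mathrm{Pa}(i),B)$ of order less than $s_0$ that consists of separations. So the next repetition of Step 3 adds $i$. After $s_0$ repetitions, $[s_0]\subseteq R$.

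**Step 4 deletes no edge.** If $x$ and $y$ are adjacent, a trial $(x,y,X)$ contains no separation, so it fails by (E2). This holds for every starting set.

**The run starting from $S=[s_0]$ deletes the required pairs.** We show by induction that $S$ stays ancestral, and that each chosen $y$ has $A(y)=S-\mathrm{Pa}(y)$. Suppose $S$ is ancestral, and let $m=\max S$ and $f=|F_m|$. Since $m\ge s_0$, (R1) gives
$$[f]\subseteq S\subseteq[m],\qquad m=(1+o(1))f,\qquad f\ge s_0/2. \tag{5}$$
In particular, every node outside $S$ exceeds $f$. There are two kinds of such nodes $y$.

*Case 1: $y$ has a parent $w\notin S$.* No subset of $S$ blocks an edge $x\to y$ or a path $x\to w\to y$. By (E2), $A(y)$ is disjoint from $\mathrm{Pa}(y)\cup\mathrm{Pa}(w)$. By (E3) and (5), $|A(y)|\le(q^2+\eta+o(1))f$.

*Case 2: $\mathrm{Pa}(y)\subseteq S$.* Let $x\in S-\mathrm{Pa}(y)$. Call $X\subseteq S-\{x\}$ *good* if $\mathrm{Pa}(y)\subseteq X$ and $|X-\mathrm{Pa}(y)|\ge c|X|$. For a good $X$, Lemma 1(c) shows that removing any two non-parents leaves a separation. Such queries make up at least a fraction $c^2/2=\sigma$ of the trial, so the trial passes. We check that a good set is tried.

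If $|S|-1\le K$, then $S-\{x\}$ is good by (E3) and (5), because $q-\eta>q/2\ge c$.

Otherwise, note that $y$ is regular and all its proper ancestors lie in $S$. So $F_y\subseteq S$, which gives $y-y^{2/3}\le|S|+1\le r$ and hence $y\le r+2r^{2/3}$. By (R2), $|\mathrm{Pa}(y)|\le d\le(1-c)K$. A uniform $K$-subset of $S-\{x\}$ is therefore good whenever it contains $\mathrm{Pa}(y)$. This has probability
$$\prod_{i=0}^{|\mathrm{Pa}(y)|-1}\frac{K-i}{|S|-1-i}\ \ge\ \binom Kd\Big/\binom rd .$$
All $L$ subsets fail to be good with probability at most $e^{-n}$. The run involves at most $n^3$ triples $(S,x,y)$, so with high probability this never happens.

Thus in Case 2 we have $A(y)=S-\mathrm{Pa}(y)$, which has size at least $(q-\eta)f$.

The smallest node outside $S$ falls under Case 2. Comparing the two bounds on $|A(y)|$, the chosen node also falls under Case 2. This completes the induction.

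At the end, $S$ is ancestral and has $r$ nodes, so $F_r\subseteq S$ by (5). Every nonadjacent pair in $S$ that is not inside $[s_0]$ was deleted when its second node was added. ∎

### Proof of Corollary 1

For fixed $\varepsilon>0$, we have $\log_\lambda h=\log_\lambda\ln n+O(1)$. Part (i) follows from (3) and Theorem 5, applied with $\delta/2$. The upper bound in (ii) is Theorem 6.

For the lower bound in (ii), take $k=\lceil(1+\delta/2)\log_\lambda\ln n\rceil$ if $\varepsilon>0$. If $\varepsilon=0$, let $k\to\infty$ slowly enough that $k\le\min(\ln\ln n,\ \ln Q/(2\ln n))$. In both cases $\lambda^k\ge h^{1+\delta/4}$ and $n^{k+2}+n^{O(1)}\le Q/2$ for large $n$. Theorem 7 gives net precision at least $(r/n)^2-o(1)$ for every admissible $r$ within the budget.

If $\gamma=0$, take $r=K$ and $c=q/2$. This gives $\beta^2=\tau(0)^2$.

If $\gamma>0$, fix $t\in(\beta,\tau(\gamma))$ and take $r=\lfloor tn\rfloor$. Since $pt<\beta$, a suitable constant $c$ exists. Since $I(t)<\gamma$, the number of queries is $e^{nI(t)+o(n)}\le Q$. Let $t$ increase to $\tau(\gamma)$. ∎

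### Proof of Proposition 1

Take $c=q/2$ and assume $\mathcal R_{s_0}$, (E2) and (E3). Start with $S=V$, and repeat the following while $|S|>s_0$. For each $y\in S$, let $A(y)$ be the set of $x\in S-\{y\}$ for which the trial $(x,y,S-\{x,y\})$ passes. Choose $y$ with $|A(y)|$ largest, delete the pairs $\{x,y\}$ with $x\in A(y)$, and remove $y$ from $S$. This takes $O(n^5)$ queries.

Suppose $S$ is ancestral, so that (5) holds. If $y$ has no child in $S$, then $y>f$ and $S-\{y\}$ is ancestral. As in Case 2 above, $A(y)=S-\mathrm{Fa}(y)$, which has size at least $(q-\eta)f$. The node $m$ is of this kind.

Now suppose $y$ has a child $w\in S$. If $x$ and $y$ have a common child in $S$, then a query in their trial can be a separation only if it omits that child. Such queries form a fraction $2/(|S|-2)\le\sigma/4$ of the trial, so $x\notin A(y)$. If $y\le f$, then (R1) gives $A(y)\subseteq S-[f]$, which has size $o(f)$. If $y>f$, then $A(y)$ is disjoint from $\mathrm{Pa}(y)\cup\mathrm{Pa}(w)$, so $|A(y)|\le(q^2+\eta+o(1))f$.

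The chosen node therefore has no child in $S$. So $S$ stays ancestral, and the deleted pairs are exactly the nonadjacent pairs that are not inside the final set of $s_0=O(\ln n)$ nodes. ∎
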